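# A supporting-line proof of the unbiasedness of principal quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal quantile regression (PQR), due to Wang, Shin and Wu, rests on the theorem that its population slope lies in the central subspace. We prove this theorem at full strength from one pointwise inequality and one vanishing expectation. These replace the variance decomposition, conditional Jensen inequality, projection formula and strictness argument of the existing proof. The same computation covers kernel PQR. Applied to the sample, the inequality also gives a corrected Bahadur representation, with no preliminary consistency theorem, uniform convergence or empirical process theory.

**Keywords and phrases:** Bahadur representation, check loss, principal quantile regression, sufficient dimension reduction.

## 1. Introduction

### 1.1. Background on sufficient dimension reduction

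For a response $Y$ and a predictor $X\in\mathbb R^p$, linear sufficient dimension reduction (SDR) [9, 2] looks for $B\in\mathbb R^{p\times d}$ with

$$Y\perp X\mid B^\top X. \tag{1.1}$$

The smallest column space of such a matrix is the central subspace $\mathcal S_{Y|X}$. As usual, we assume that it exists and that $B$ spans it. Nonlinear SDR asks instead for a function $\phi$ with

$$Y\perp X\mid \phi(X). \tag{1.2}$$

Li and Duan [10] showed that, in a single-index model satisfying a linearity condition, minimizing a convex risk recovers the index up to scale even under a wrong link. Li, Artemiou and Li [8] used this principle for the principal support vector machine (PSVM). Wang, Shin and Wu [16] obtained PQR by using the check loss. Their main theorem [16, Theorem 1], on which the method is built, says that the PQR slope belongs to $\mathcal S_{Y|X}$.

### 1.2. Motivation

The proof in [16] compares a linear predictor with its conditional mean given $B^\top X$. It bounds the penalty by the law of total variance and the loss by the conditional Jensen inequality. It then identifies the conditional mean through a projection matrix and argues that one of the bounds is strict. The shortest version we know, given by Soale and Dong [14] for the expectile loss, has the same first three steps. One can merge the penalty into the loss, but this moves the work into the equality case of Jensen's inequality.

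For the check loss there is a more direct route. Since $\rho_\tau(v)=\max\{\tau v,(\tau-1)v\}$, it dominates the linear piece that is active at any given point $r$:

$$\rho_\tau(v)-\rho_\tau(r)\ \ge\ \{\tau-I(r<0)\}(v-r). \tag{1.3}$$

Adding the expansion of a square and taking one expectation proves the theorem.

The comparison with a conditional mean is Li and Duan's idea. Inequality (1.3) is standard: it is Knight's identity [7] without its nonnegative remainder, and supporting lines also underlie Jensen's inequality. The gain for the main theorem is thus fewer steps and prerequisites in an argument that was already short.

The gain is larger for the sample theory. There [16] uses the convexity lemma [13], a consistency theorem, an M-estimation theorem based on empirical processes [15, Theorem 5.23], and three lemmas of [8]. The shorter method of Hjort and Pollard [3] still needs the convexity lemma. With (1.3), it suffices to examine the score at finitely many points.

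Section 2 treats linear PQR, Section 3 treats kernel PQR, and Section 4 concludes. The proofs are in the Appendix and use no result from the papers cited.

## 2. Linear principal quantile regression

### 2.1. Principal quantile regression

Fix $\tau\in(0,1)$ and $\lambda>0$, and write $\Sigma=\operatorname{cov}(X)$. The population objective is

$$\Lambda_\tau(\alpha,\beta)=\beta^\top\Sigma\beta+\lambda E\rho_\tau\{Y-\alpha-\beta^\top(X-EX)\}. \tag{2.1}$$

We keep the conventions implicit in [16]. First, $E|Y|$ and $E\|X\|^2$ are finite, so that (2.1) is finite. Second, $\Sigma$ is positive definite, since otherwise any null vector of $\Sigma$ could be added to an optimal slope.

**Theorem 1.** *Suppose that $E(X\mid B^\top X)$ is linear in $B^\top X$. For every $\tau\in(0,1)$ and $\lambda>0$, every minimizer $(\alpha_0,\beta_0)$ of (2.1) satisfies $\beta_0\in\mathcal S_{Y|X}$.*

This is Theorem 1 of [16]. No density is assumed, and the minimizer need not be unique.

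### 2.2. Finite sample estimation

For the rest of this section take $EX=0$. Write $\theta=(\alpha,\beta^\top)^\top$ and $\tilde X=(1,X^\top)^\top$, and let $Z_i=(X_i,Y_i)$ be independent copies of $Z=(X,Y)$. Given a positive semidefinite matrix $\Sigma_n$, possibly random, put $\tilde\Sigma_n=\operatorname{diag}(0,\Sigma_n)$ and $\tilde\Sigma=\operatorname{diag}(0,\Sigma)$. Let $\hat\theta_n$ be any measurable minimizer of

$$\hat\Lambda_n(\theta)=\theta^\top\tilde\Sigma_n\theta+\frac\lambda n\sum_{i=1}^n\rho_\tau(Y_i-\theta^\top\tilde X_i). \tag{2.2}$$

The choice $\Sigma_n=\Sigma$ gives the criterion analyzed in the proof of [16, Theorem 3]. The sample covariance gives the slope actually computed in [16, (2.4)], because centering the $X_i$ changes only the intercept.

### 2.3. Large sample properties

Let $\theta_0$ minimize (2.1), put $U=\beta_0^\top X$, and define

$$
\begin{aligned}
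D(Z)&=2\tilde\Sigma\theta_0-\lambda\tilde X\{\tau-I(Y<\theta_0^\top\tilde X)\},\\
K(w,Y)&=f_{U|Y}(w\mid Y)\,E(\tilde X\tilde X^\top\mid U=w,Y),\\
H&=2\tilde\Sigma+\lambda E\,K(Y-\alpha_0,Y).
\end{aligned}
$$

Here $K$ is the version continuous in $w$, whose existence is shown in the proof.

**Theorem 2.** *Assume (A1)–(A3) in the Appendix. Suppose that $\Sigma_n\to\Sigma$ in probability and $\sqrt n(\Sigma_n-\Sigma)\beta_0=O_p(1)$. Then*

$$\sqrt n(\hat\theta_n-\theta_0)=-H^{-1}\Big\{\frac1{\sqrt n}\sum_{i=1}^nD(Z_i)+2\sqrt n(\tilde\Sigma_n-\tilde\Sigma)\theta_0\Big\}+o_p(1). \tag{2.3}$$

This is a corrected form of [16, Theorem 3], and we do not claim the statement as printed there. There are three substantive differences.

1. The density term in $H$ has a plus sign. The printed minus sign would give the Hessian of a convex function a negative diagonal entry.
2. Estimating $\Sigma$ contributes the second term in braces, which is absent from [16].
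3. Our domination condition (A2) has a weight that is absent from their (C4).

For levels $\tau_1,\dots,\tau_L$, indicated by a subscript $h$, the candidate matrices are $M_0=\sum_h\beta_{0,h}\beta_{0,h}^\top$ and $\hat M_n=\sum_h\hat\beta_{n,h}\hat\beta_{n,h}^\top$. The corresponding form of [16, Theorem 4] is as follows.

**Corollary 1.** *Let $\Sigma_n$ be the sample covariance, let $E\|X\|^4<\infty$, and assume (A1)–(A3) at each level. Let $S_h(Z)$ consist of the last $p$ coordinates of*

$$H_h^{-1}\big\{D_h(Z)+2\operatorname{diag}(0,XX^\top-\Sigma)\,\theta_{0,h}\big\}.$$

*Then $\sqrt n\operatorname{vec}(\hat M_n-M_0)$ converges in law to a centered normal vector with the same covariance as*

$$\operatorname{vec}\sum_h\{\beta_{0,h}S_h(Z)^\top+S_h(Z)\beta_{0,h}^\top\}.$$

## 3. Kernel PQR for nonlinear dimension reduction

For $\psi$ in a function space $\mathcal H$, the kernel PQR objective is

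$$\Lambda_\tau(\alpha,\psi)=\operatorname{var}\psi(X)+\lambda E\rho_\tau\{Y-\alpha-\psi(X)+E\psi(X)\}. \tag{3.1}$$

**Theorem 3.** *Assume (1.2) and $E|Y|<\infty$, and let $\mathcal H$ be a dense subset of $L_2(P_X)$. Every minimizer $(\alpha_0,\psi_0)$ of (3.1) over $\mathbb R\times\mathcal H$ satisfies*

$$\psi_0(X)=E\{\psi_0(X)\mid\phi(X)\}\quad\text{almost surely.}$$

Thus $\psi_0(X)$ has a $\sigma\{\phi(X)\}$-measurable version. This is unbiasedness as defined in [8] and asserted in [16, Theorem 5]. The assumption made there that $\mathcal H$ embeds continuously in $L_2(P_X)$ is not needed.

## 4. Conclusion

The unbiasedness of PQR follows from drawing one supporting line of the check loss at the conditional mean of the fitted predictor. The slope of this line depends only on the response and the sufficient predictor, so the linear term has mean zero and only a square remains. Supporting lines at finitely many points near $\theta_0$ locate the sample minimizer to within $o_p(n^{-1/2})$.

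## Appendix

### Proof of Theorem 1

Center $X$, and put

$$T=\beta_0^\top X,\qquad U=E(T\mid B^\top X),\qquad s=\tau-I(Y<\alpha_0+U).$$

By the linearity condition, $U=\gamma^\top X$ for some $\gamma\in\operatorname{span}(B)$. Minimality, (1.3) and the identity $T^2-U^2=(T-U)^2+2U(T-U)$ give

$$0\ \ge\ \Lambda_\tau(\alpha_0,\beta_0)-\Lambda_\tau(\alpha_0,\gamma)\ \ge\ E(T-U)^2+E\{(2U-\lambda s)(T-U)\}. \tag{A.1}$$

The last expectation is zero, because $2U-\lambda s$ is a square-integrable function of $(Y,B^\top X)$ and $E(T\mid Y,B^\top X)=U$ by (1.1). Hence $0=E(T-U)^2=(\beta_0-\gamma)^\top\Sigma(\beta_0-\gamma)$, so $\beta_0=\gamma\in\mathcal S_{Y|X}$. ∎

### Regularity conditions

These conditions are used only for Theorem 2 and Corollary 1. Let $p\ge2$. As in Section 2.3, write $U=\beta_0^\top X$, and for $\delta\notin\operatorname{span}(\beta_0)$ write $V=\delta^\top X$.

**(A1)** For each such $\delta$, $U$ has a conditional density given $(V,Y)$, and

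$$h_\delta(w)=E(\tilde X\mid U=w,V,Y)\,f_{U|V,Y}(w\mid V,Y)$$

has a version continuous in $w$.

**(A2)** For each such $\delta$, $E\{(1+|V|)\sup_w\|h_\delta(w)\|\}<\infty$.

**(A3)** $H$ is nonsingular.

Conditions (A1) and (A2) correspond to (C3) and (C4) of [16], imposed only at $\beta_0$. The weight in (A2) justifies differentiation under the expectation. A factor $V$ also appears in the corresponding PSVM condition; see [5]. Condition (A3) is implicit in [16].

### Proof of Theorem 2

Testing a minimizer against scores at other points is Minty's device [11]. Its use here is a multivariate analogue of Huber's monotone-score argument [4]. Related uses of monotonicity and subgradients appear in [6, 1, 12].

Define

$$D_n(\theta)=2\tilde\Sigma_n\theta-\frac\lambda n\sum_{i=1}^n\tilde X_i\{\tau-I(Y_i<\theta^\top\tilde X_i)\},$$

and put $G_n(u)=\sqrt n\,D_n(\theta_0+u/\sqrt n)$ and $\hat u=\sqrt n(\hat\theta_n-\theta_0)$. By (1.3) and the expansion of the quadratic term,

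$$0\ge\hat\Lambda_n(\hat\theta_n)-\hat\Lambda_n(\theta)\ge D_n(\theta)^\top(\hat\theta_n-\theta)$$

for every $\theta$. Therefore

$$G_n(u)^\top(\hat u-u)\le0\qquad\text{for every }u. \tag{A.2}$$

By (A1), $P(Y=\theta_0^\top\tilde X)=0$. Since $\rho_\tau$ is Lipschitz, dominated convergence shows that $\Lambda_\tau$ has gradient $ED(Z)$ at $\theta_0$, and so $ED(Z)=0$. The expression in braces in (2.3) is $G_n(0)$, which is consequently $O_p(1)$. With $u^*=-H^{-1}G_n(0)$, we must show that $\hat u-u^*=o_p(1)$.

**(a) The score at a fixed point.** Let $\mathcal U$ be the dense set of vectors $u=(a,\delta^\top)^\top$ with $\delta\notin\operatorname{span}(\beta_0)$. We claim that

$$G_n(u)=H(u-u^*)+o_p(1)\qquad\text{for each }u\in\mathcal U. \tag{A.3}$$

Put $\Delta_n=I\{Y<\alpha_0+U+(a+V)/\sqrt n\}-I(Y<\alpha_0+U)$. Then

$$G_n(u)-G_n(0)=2\tilde\Sigma_nu+\frac\lambda{\sqrt n}\sum_{i=1}^n\tilde X_i\Delta_{n,i}.$$

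The total variance of the last term is at most $\lambda^2E(\|\tilde X\|^2\Delta_n^2)$, which tends to zero by dominated convergence. Its mean, by conditioning on $(V,Y)$ and using (A1) and (A2), is

$$\lambda E\Big\{\sqrt n\int_{Y-\alpha_0-(a+V)/\sqrt n}^{Y-\alpha_0}h_\delta(w)\,dw\Big\}\ \longrightarrow\ \lambda E\{(a+V)h_\delta(Y-\alpha_0)\}.$$

To identify this limit, let $k_u(w,Y)$ be the integral of $(a+V)h_\delta(w)$ against the conditional law of $V$ given $Y$. It is almost surely continuous in $w$, by (A1) and (A2). It equals $K(w,Y)u$ for almost every $w$, because both are densities of

$$A\mapsto E\{\tilde X\tilde X^\top u\,I(U\in A)\mid Y\}.$$

Letting $u$ run through a basis contained in $\mathcal U$ shows that $K$ has a continuous version, with $E\sup_w\|K(w,Y)\|<\infty$. For this version and any $u\in\mathcal U$, almost surely $k_u(w,Y)=K(w,Y)u$ for all $w$. The limit is therefore $\lambda E\{K(Y-\alpha_0,Y)\}u$. Chebyshev's inequality now gives $G_n(u)-G_n(0)=Hu+o_p(1)$, which is (A.3).

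**(b) Locating the minimizer.** Write $\hat u-u^*=\|\hat u-u^*\|e$ with $e$ a random unit vector, and fix $\varepsilon,\eta>0$. The point $u^*+3\varepsilon H^{-1}e$ is $O_p(1)$ and $\mathcal U$ is dense. Hence there is a finite nonrandom set $F\subset\mathcal U$ such that, for large $n$ and with probability at least $1-\eta$, some $u\in F$ satisfies

$$\|H(u-u^*)-3\varepsilon e\|\le\varepsilon.$$

With probability tending to one, the remainder in (A.3) has norm at most $\varepsilon$ at every point of $F$. On the intersection of these events, $\|G_n(u)-3\varepsilon e\|\le2\varepsilon$, and so

$$G_n(u)^\top e\ge\varepsilon,\qquad\|G_n(u)\|\le5\varepsilon,\qquad\|u-u^*\|\le4\varepsilon\|H^{-1}\|.$$

By (A.2),

$$\varepsilon\|\hat u-u^*\|\le G_n(u)^\top(\hat u-u^*)\le G_n(u)^\top(u-u^*)\le20\varepsilon^2\|H^{-1}\|.$$

Thus $\limsup_nP(\|\hat u-u^*\|>20\varepsilon\|H^{-1}\|)\le\eta$. Since $\varepsilon$ and $\eta$ are arbitrary, (2.3) follows. ∎

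### Proof of Corollary 1

The sample covariance satisfies

$$\sqrt n(\Sigma_n-\Sigma)=n^{-1/2}\sum_i(X_iX_i^\top-\Sigma)+o_p(1)=O_p(1).$$

Theorem 2 therefore gives $\sqrt n(\hat\beta_{n,h}-\beta_{0,h})=-n^{-1/2}\sum_iS_h(Z_i)+o_p(1)$. Expanding the products in $\hat M_n$,

$$\sqrt n(\hat M_n-M_0)=-\frac1{\sqrt n}\sum_i\sum_h\{\beta_{0,h}S_h(Z_i)^\top+S_h(Z_i)\beta_{0,h}^\top\}+o_p(1).$$

The terms indexed by $i$ are independent, identically distributed, centered and square integrable, so the central limit theorem applies. ∎

### Proof of Theorem 3

Put $T=\psi_0(X)-E\psi_0(X)$, $U=E\{T\mid\phi(X)\}$ and $s=\tau-I(Y<\alpha_0+U)$. The functional

$$Q(W)=EW^2+\lambda E\rho_\tau(Y-\alpha_0-W)$$

is continuous on $L_2$. Since $EU=0$ and $\mathcal H$ is dense, $U$ is an $L_2$ limit of variables $\psi(X)-E\psi(X)$ with $\psi\in\mathcal H$. Minimality therefore gives $Q(T)\le Q(U)$. As in (A.1),

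$$0\ge Q(T)-Q(U)\ge E(T-U)^2+E\{(2U-\lambda s)(T-U)\}.$$

The last expectation vanishes because $E\{T\mid Y,\phi(X)\}=U$ by (1.2). Hence $T=U$ almost surely. ∎

## References

[1] Brown, B. M. (1985). Multiparameter linearization theorems. *Journal of the Royal Statistical Society, Series B* **47** 323–331.

[2] Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

[3] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

[4] Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics* **35** 73–101.

[5] Jin, J., Ying, C. and Yu, Z. (2019). Distributed estimation of principal support vector machines for sufficient dimension reduction. arXiv:1911.12732.

[6] Jurečková, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. *The Annals of Statistics* **5** 464–472.

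[7] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics* **26** 755–770.

[8] Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics* **39** 3182–3210.

[9] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86** 316–327.

[10] Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17** 1009–1052.

[11] Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29** 341–346.

[12] Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *The Annals of Statistics* **20** 1514–1533.

[13] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

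[14] Soale, A.-N. and Dong, Y. (2022). On sufficient dimension reduction via principal asymmetric least squares. *Journal of Nonparametric Statistics* **34** 77–94.

[15] Van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

[16] Wang, C., Shin, S. J. and Wu, Y. (2018). Principal quantile regression for sufficient dimension reduction with heteroscedasticity. *Electronic Journal of Statistics* **12** 2114–2140.
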